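# Transcendental Optimal Deadlines in Bounded-Time Nonblocking Supervisory Control of Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded-time nonblocking supervisory control requires a timed discrete-event system to keep completing its task within a given number of ticks. We ask what the best such bound can be. Consider a fully observed Brandin–Wonham plant with integer time bounds and one task, and let $N(k)$ be the least enforceable bound when one time unit lasts $k$ ticks. The ratio $N(k)/k$ has a limit, which we call the optimal deadline. We prove that a positive real number $\theta$ that is not a Liouville number is the optimal deadline of some plant if and only if it can be approximated within $1/q$ in time polynomial in $q$. The plant can then be chosen so that $N(k)=\lceil k\theta\rceil$ for every $k$. In particular, $\sqrt2$, $e$ and $\pi$ are optimal deadlines. The restriction on $\theta$ cannot be dropped. Finally, every finite optimal deadline can be computed to any precision, but equality of two optimal deadlines is undecidable.

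## I. Introduction

In the Brandin–Wonham theory of timed discrete-event systems (TDES) [2], [3], each event has integer lower and upper time bounds, and time passes through an event $tick$. Zhang, Wu, Gou, Zhu and Cai [1], building on the untimed theory of [4], introduced *bounded-time nonblockingness*: a task must always be completed again within a prescribed number of ticks. Given that number and the length of a tick, their algorithm computes the maximally permissive supervisor.

Both inputs are design choices. A designer who wants the fastest guaranteed service will lower the bound as far as possible, and will shorten the tick if that helps. The result in the limit is a number that depends only on the plant, its *optimal deadline*. This paper studies which numbers arise in this way.

One would expect only rational numbers. The plant is finite, its constants are integers, and it has no probabilities or cost rates. In timed games with integer constants, the optimal time to reach a target from the initial state is an integer when finite [5], and the optimal average time per transition is rational [6]. We show that recurrent deadlines behave very differently. Outside the Liouville numbers, the only constraint on them is computational.

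Games with a *given* recurrent time bound are solved in [7]. The value problem is undecidable for timed games with cost rates [8]. We know of no earlier irrational optimal deadline for an unweighted timed system with integer constants. The work closest to our construction is that of Miller [9], who used irrational constants in timed automata to store counters. There the irrational number is part of the model. Here it appears nowhere in the model, and the deadline can only bound durations from above. The form of our characterization recalls that of the entropies of multidimensional shifts of finite type [14].

Unknown sampling rates are studied in [10], [11], and the control problem of [10] is undecidable. Our algorithm first reduces the Brandin–Wonham problem to a game in which only the supervisor chooses real numbers. It then adapts the chain and pumping arguments of Exibard, Filiot and Khalimov for one-sided register games [12]. Our rounding between clock rates is a form of digitization [13].

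For fully observed plants with one task, the contributions are the following.

- First, let $\theta>0$ be a non-Liouville number that can be approximated within $1/q$ in time polynomial in $q$. We construct a plant whose least enforceable bound at $k$ ticks per time unit is exactly $\lceil k\theta\rceil$, for every $k$.
- Second, we prove the converse: every finite optimal deadline can be approximated in that time. This characterizes the positive non-Liouville optimal deadlines.
- Third, we show that the characterization fails for some Liouville numbers, and that equality of optimal deadlines is undecidable.

Section II recalls the model and gives an example. Section III defines the optimal deadline and states the main theorem. Section IV contains the construction and Section V the algorithm. Section VI concludes.

## II. Preliminaries and Motivating Example

### A. Bounded-Time Nonblocking Supervisory Control of TDES

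A *plant* $\mathbf P$ consists of:

- a finite activity graph $(A,\Sigma_{act},\delta_{act},a_0,A_m)$;
- bounds $l_\sigma\in\mathbb N$ and $u_\sigma\in\mathbb N\cup\{\infty\}$ with $l_\sigma\le u_\sigma$, for each event $\sigma$;
- a set $\Sigma_{hib}$ of prohibitible events and a set $\Sigma_{for}$ of forcible events.

As in [2], [3], prohibitible events have $u_\sigma=\infty$. The events in $\Sigma_{uc}=\Sigma_{act}\setminus\Sigma_{hib}$ are uncontrollable. To ensure activity-loop-freeness, we assume that every cycle of the activity graph contains an event with $l_\sigma>0$. All events are observable, and the task is to visit $A_m$.

Each event $\sigma$ has a timer, which *runs* at the activities where $\sigma$ is defined. We add a *task timer*, indexed by $0$, which runs outside $A_m$. A transition labelled $\sigma$ *restarts* the timer of $\sigma$, and also every timer that does not run at both ends of the transition. The *age* of a timer is the number of ticks since its last restart, or since the beginning if there has been none.

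For an integer $k\ge1$, let $\mathbf G_k$ be the $tick$-automaton of [2] obtained after multiplying all bounds by $k$. Its behavior is as follows.

- An event $\sigma$ is eligible when its timer runs and has age at least $kl_\sigma$.
- The event $tick$ is eligible when every running event timer $\sigma$ has age less than $ku_\sigma$.
- A state is marked when its activity is in $A_m$.

A language $K\subseteq L(\mathbf G_k)$ is *controllable* if two conditions hold after every $s\in\overline K$. Every eligible uncontrollable event is allowed by $\overline K$. An eligible $tick$ is also allowed, unless $\overline K$ allows a forcible event.

A language $K\subseteq L_m(\mathbf G_k)$ is *bounded-time completable* with bound $N$ [1] if every string that leads some $s\in\overline K$ into $K$ for the first time has at most $N$ ticks. By [1, Theorem 2], the marked behaviors of bounded-time nonblocking supervisors are exactly the nonempty languages with both properties.

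### B. Motivating Example

**Example 1.** A vehicle completes a lap in exactly $p\ge1$ time units. It reports its position at the start of each lap, and has energy for $r-1$ further reports per lap. The task is to report.

For $0\le j<r$, take a marked activity $(j,\mathrm{report})$ and an unmarked activity $(j,\mathrm{silent})$. The initial activity is $(0,\mathrm{report})$. There are three events.

| Event | Transitions | Bounds | Status |
|---|---|---|---|
| lap | every activity to $(0,\mathrm{report})$ | $(p,p)$ | uncontrollable |
| done | $(j,\mathrm{report})$ to $(j,\mathrm{silent})$ | $(0,0)$ | uncontrollable |
| send | $(j,\mathrm{silent})$ to $(j+1,\mathrm{report})$, $j<r-1$ | $(0,\infty)$ | prohibitible, forcible |

In $\mathbf G_k$, the $kp$ ticks of a lap fall into at most $r$ silent periods. So no bound below $\lceil kp/r\rceil$ can be enforced. Forcing *send* whenever a silent period reaches that length attains the bound.

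For $p=3$ and $r=2$, the best bound is $2$ time units when $k=1$, and tends to $3/2$ as $k$ grows. In general the limit is $p/r$. ◇

## III. Optimal Deadline Problem Formulation

Let $N(k)$ be the least $N\in\mathbb N$ for which $L_m(\mathbf G_k)$ has a nonempty controllable sublanguage that is bounded-time completable with bound $N$. Put $N(k)=\infty$ if there is none. We use the following reformulation throughout.

**Lemma 1.** *$N(k)\le N$ if and only if there is a nonempty, prefix-closed, controllable $H\subseteq L(\mathbf G_k)$ in which the task timer has age at most $N$ whenever it runs.*

*Proof:* Given a suitable $K$, take $H=\overline K$. An unmarked period with more than $N$ ticks could be continued until it first enters $K$, contradicting completability.

Conversely, let $H$ be given. Every string of $H$ can be extended in $H$. Indeed, if $tick$ is ineligible, some event has reached its finite upper bound and is eligible and uncontrollable. If $tick$ is eligible but refused, a forcible event is allowed.

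By the assumption on cycles, every infinite extension contains infinitely many ticks, so it visits $A_m$. Hence $K=H\cap L_m(\mathbf G_k)$ has closure $H$ and is controllable. The age bound makes it completable with bound $N$. ∎

**Proposition 1.** *For every plant, the following limit exists in $[0,\infty]$, and*
$$\theta(\mathbf P):=\lim_{k\to\infty}\frac{N(k)}k=\inf_{k\ge1}\frac{N(k)+1}k .$$

The proof is in Section V-A. We call $\theta(\mathbf P)$ the *optimal deadline* of $\mathbf P$.

Write $\langle x\rangle$ for the fractional part of $x$, and $\|x\|$ for its distance to the nearest integer. A *Liouville number* is an irrational $\theta$ for which no integer $\mu\ge1$ satisfies
$$\|j\theta\|\ge(2j)^{-\mu}\qquad\text{for all integers } j\ge1. \tag{1}$$

Call $\theta$ *polynomially approximable* if some algorithm, given $q\ge1$, outputs a rational within $1/q$ of $\theta$ in time polynomial in $q$. Thus precision $2^{-m}$ may take time $2^{O(m)}$.

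Our main result is the following.

**Theorem 1.** *Let $\theta>0$ be a real number that is not a Liouville number. The following are equivalent.*

*(i) $\theta$ is the optimal deadline of some plant.*

*(ii) $\theta$ is polynomially approximable.*

*(iii) Some plant has $N(k)=\lceil k\theta\rceil$ for every $k\ge1$.*

Algebraic numbers and $e$ are not Liouville numbers [19], and neither is $\pi$ [18]. All of them are polynomially approximable. So there is one finite plant for which, at every rate $k$, the problem of [1] is solvable with bound $N$ exactly when $N>k\pi$.

Clearly (iii) implies (i). Section IV proves that (ii) implies (iii), and Section V proves that (i) implies (ii).

## IV. Plants with a Prescribed Optimal Deadline

Example 1 covers rational $\theta$. It remains to prove the following.

**Theorem 2.** *Let $\theta>0$ be polynomially approximable and satisfy (1). There is a plant such that, for every $k\ge1$, $\mathbf G_k$ is nonblocking and $N(k)=\lceil k\theta\rceil$.*

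The idea is as follows. The supervisor moves points around a circle of length one. A deadline below $\theta$ makes every step shorter than $\langle\theta\rangle$, but the supervisor must claim that certain steps are at least that long. The plant can audit a claim by demanding many further steps and counting the turns made.

The counters for this audit are themselves points moved by claimed steps, so the construction refers to itself. It is nevertheless sound, because counters subject to errors of size $\varepsilon$ are accurate enough to expose an error of size $\varepsilon/2$.

### A. Timing Programs

A *timing program* has finitely many labelled instructions and variables, and runs forever. At rate $k$, the variables take values in $D_k=\{0,1/k,\dots,1\}$ and are initially $0$. Each instruction names its successor or successors. Below, $x$ and $y$ are distinct variables.

- **Assignments:** $x:=0$, $x:=y$, $x:=\mathrm{any}$ (the plant chooses the value), and $x:=\mathrm{pick}$ (the supervisor chooses it).
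- **Comparison:** $\mathrm{compare}(x,y)$ takes its first exit if $x<y$ and its second if $x>y$. The plant chooses the exit if $x=y$.
- **Waiting:** $\mathrm{wait}(x,y,j)$, with a constant $j\in\mathbb N$, changes no variable and has *cost* $\max(0,j+y-x)$.

The *value* $\mathrm{val}_k$ is the least number that the supervisor can guarantee as a bound on every individual cost.

Either player can be given a binary choice. For the plant, compare two variables set to $0$. For the supervisor, pick two variables and compare them. We write *halt* for an endless loop of assignments.

**Proposition 2.** *From a timing program one can construct a plant such that, for every $k$, $\mathbf G_k$ is nonblocking and $N(k)=k\,\mathrm{val}_k$.*

*Proof:* Let $L\ge3$ be an integer with $L\ge j+3$ for every constant $j$ of a waiting instruction. The plant executes one instruction in each *round* of $L$ time units.

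Introduce an uncontrollable event *next*, and an uncontrollable event $x$ for each variable $x$, all with bounds $(L,L)$. These events are self-loops at every activity unless stated otherwise. A value $v$ of $x$ is represented by event $x$ occurring $1+v$ time units after the round begins.

Each instruction has its own activities. From its final activities, *next* leads to the start activity of the appropriate successor.

*Assignment to $x$.* Event $x$ is undefined at the start activity. A trigger leads to the final activity, where $x$ is defined again. Thus $x$ next occurs exactly $L$ time units after the trigger. The triggers are:

- for $x:=y$, the event $y$;
- for $x:=0$, a new uncontrollable event with bounds $(1,1)$;
- for $x:=\mathrm{any}$, a new uncontrollable event with bounds $(1,2)$;
- for $x:=\mathrm{pick}$, either of two new events: a prohibitible and forcible one with bounds $(1,\infty)$, or an uncontrollable one with bounds $(2,2)$.

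The new events are defined only at the start activity, so their timers start with the round. An initial round of this kind sets all variables to $0$ at once.

*Comparison.* At the start activity, $x$ and $y$ lead to two different final activities. The earlier event determines the exit. In a tie, both orders are possible.

*Waiting.* The activities are the pairs $(i,i')\in\{0,1\}\times\{0,1,2\}$, with start $(0,0)$ and final activity $(1,2)$. Event $x$ changes $i$ from $0$ to $1$, and event $y$ changes $i'$ from $0$ to $1$. A new uncontrollable event with bounds $(j,j)$, defined exactly when $i'=1$, changes $i'$ to $2$. The activities $(1,0)$ and $(1,1)$ are unmarked. The plant spends $k\max(0,j+y-x)$ consecutive ticks in them.

All other activities are marked, and no other events are forcible. Every round reaches a final activity before time $L$, so $\mathbf G_k$ is nonblocking. Every activity cycle contains an event with lower bound $L$.

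In a pick, the supervisor obtains a value $v<1$ by disabling the forcible trigger until time $1+v$ and then forcing it. It obtains $1$ by keeping that trigger disabled. So a program strategy yields a controllable language whose unmarked periods correspond to its costs.

Conversely, take $H$ as in Lemma 1. It allows some outcome of each pick, and it cannot restrict any other round. Choosing an allowed outcome of each pick gives a program strategy with costs at most $N/k$. Lemma 1 now gives the result. ∎

### B. The Self-Auditing Program

Write $\theta=n+\tau$, where $n\in\mathbb N$ and $0<\tau<1$. Then (1) also holds for $\tau$. Let *fail* denote a wait of cost $n+1$ followed by halt.

**Steps and claims.** For variables $x,y$ and a bit $w$ kept in the finite control, the *length* of $(x,y,w)$ is $y+w-x$. We use two basic operations.

- $\mathrm{step}(x,y,w)$ is $\mathrm{wait}(x,y,n+w)$. Its cost is below $\theta$ exactly when its length is below $\tau$.
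- $\mathrm{claim}(x,y,w)$ lets the plant either continue the program or start an *audit* of $(x,y,w)$. An audit abandons the current computation and never returns to it.

The *deficit* of a claim is $\tau$ minus its length.

In each of the next three macros, the supervisor first picks a temporary variable $z$ and a bit $w$.

- $\mathrm{forward}(x)$: $\mathrm{step}(x,z,w)$; $\mathrm{claim}(x,z,w)$; $x:=z$.
- $\mathrm{backward}(x)$: $\mathrm{step}(z,x,w)$; $\mathrm{claim}(z,x,w)$; $x:=z$.
- $\mathrm{leq}(x,y)$: $\mathrm{step}(y,z,w)$; $\mathrm{claim}(x,z,w)$.

Two more macros use variables $g_1,g_2$, which the plant will choose.

- $\mathrm{near}(x)$: the supervisor executes either $\mathrm{leq}(x,g_1)$ or $\mathrm{leq}(g_2,x)$.
- $\mathrm{far}(x)$: execute both $\mathrm{leq}(g_1,x)$ and $\mathrm{leq}(x,g_2)$.

**Small counters.** A small counter is stored in one variable $x$ and has three operations.

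- *Increment:* execute $\mathrm{forward}(x)$. The supervisor may then continue, or *escape* by executing $\mathrm{near}(x)$ and halting.
- *Decrement*, used only on a positive counter: execute $\mathrm{backward}(x)$.
- *Zero test:* the supervisor announces the answer. For "zero", execute $\mathrm{near}(x)$ and then *reset* $x:=0$. For "nonzero", execute $\mathrm{far}(x)$.

Every increment or decrement is followed by a *refresh*. This moves the content of the counter, unit by unit, into a spare small counter and back. Operations inside a refresh are not themselves refreshed.

Each of the two transfers ends by resetting the emptied counter. Hence, as long as tests are answered correctly and values stay at most $B$, a small counter undergoes at most $2B+1$ increments and decrements between resets.

**Large counters.** A large counter consists of $r$ digits in base $B$, where the constant $r$ is fixed below. Each digit is stored in a small counter, and so is $B$. Increments, decrements and zero tests use ordinary carrying and borrowing, with auxiliary small counters for copying and comparing digits. No small counter needs to exceed $B$. If a large counter would reach $B^r$, the program halts.

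**The verdict machine.** For integers $a\ge1$ and $0\le b\le a+1$, we have $|b-a\tau|\ge(2a)^{-\mu}$. So an approximation of $\tau$ within $(2a)^{-\mu-1}$ decides whether $b>a\tau$, in time polynomial in $a$.

We apply two standard effective simulations, with $a$ and $b$ written in unary. Every polynomial-time predicate is decided by an alternating logarithmic-space machine that halts on all branches [15]. A tape of $S$ cells can be simulated by finitely many counters with values $2^{O(S)}$ [16].

Give the existential choices to the supervisor and the universal choices to the plant. We obtain a counter machine $M$ and an integer $h\ge1$ with the following properties on input $(a,b)$.

- Every branch terminates, and all counters stay at most $(a+2)^h$.
- If $b>a\tau$, the supervisor can force acceptance. Otherwise the plant can force rejection.

**Constants.** Put
$$\nu=(\mu+1)(\mu+2),\qquad r=4\nu h(\mu+1)+1,\qquad \varepsilon_0=2^{-(\mu+4)\nu}.$$
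Since $\tau$ is irrational, we can fix an integer $a^*\ge1$ with $\langle a^*\tau\rangle<\varepsilon_0$.

**Algorithm 1: Audit of $(x,y,w)$**

**Step 1.** Copy $x$ and $y$ into dedicated variables $X$ and $Y$. The plant chooses a *short* or a *long* audit.

- In a short audit, the integers $a,b$ below are kept in the finite control.
- In a long audit, they are large counters. First, all small counters are reset and the plant chooses $g_1,g_2$. The plant then chooses $B\ge2$ by having its counter incremented as often as it wishes.

**Step 2.** Set $a:=1$ and $b:=w$.

**Step 3.** Repeat the following zero or more times. The supervisor picks $Y'$ and a bit $w'$. Execute $\mathrm{step}(Y,Y',w')$, and set $Y:=Y'$, $a:=a+1$, $b:=b+w'$. A short audit stops when $a=a^*$. A long audit stops when the plant chooses.

**Step 4.** Execute $\mathrm{compare}(X,Y)$. On its first exit, set $b:=b+1$.

**Step 5.** In a short audit, halt if $b>a^*\tau$ and fail otherwise, using a finite table. In a long audit, run $M$ on $(a,b)$ using large counters. Halt if it accepts, and fail if it rejects.

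The whole program is $\mathrm{forward}(x)$ followed by halt, together with Algorithm 1. Claims made during an audit jump to the same Algorithm 1. Since audits never return, the program is finite.

Let $\Delta$ be the length of the audited claim plus the lengths of the $a-1$ steps $(Y,Y',w')$ of Step 3. The sum telescopes, so $\Delta=b+Y-X$ before Step 4. On the first exit, $0\le Y-X\le1$, and on the second, $-1\le Y-X\le0$. Therefore, if the counters have worked correctly, after Step 4 we have
$$\Delta\le b\le\Delta+1. \tag{2}$$

### C. Correctness

*Proof of Theorem 2:* By Proposition 2, it suffices to show that $\mathrm{val}_k=\lceil k\theta\rceil/k$.

**Upper bound.** Let $\rho=\lceil k\tau\rceil/k$, so that $\tau\le\rho\le1$. The supervisor plays as follows.

- It gives length exactly $\rho$ to every claim and to every step $(Y,Y',w')$ of Step 3.
- It represents a small counter of value $c$ by $\langle c\rho\rangle$, and answers zero tests truthfully.
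- After an increment, it escapes whenever $x\le g_1$ or $g_2\le x$.

With these choices, $\mathrm{leq}(x,y)$ costs at most $n+\rho$ whenever $x\le y$. Only true inequalities are ever needed. A zero counter has $x=0\le g_1$. A positive value was reached earlier in the same audit by an increment without escape, so its representative satisfies $g_1<x<g_2$. An escape uses a true inequality by definition.

In every audit that reaches Step 5, (2) gives $b\ge\Delta=a\rho\ge a\tau$. Since $a\tau$ is irrational, $b>a\tau$. So a short audit halts, and in a long audit the supervisor follows an accepting strategy for $M$. Fail is never reached, and all costs are at most $n+\rho=\lceil k\theta\rceil/k$.

**Lower bound.** Costs are multiples of $1/k$. It therefore suffices to refute the existence of a strategy that keeps every cost below $\theta$. Suppose there is one. Under it, fail is never reached, and every step has length below $\tau$.

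Let $\varepsilon$ be the supremum of the deficits of all claims in all plays of this strategy. The first claim of the program has the same length as a step, so its deficit is positive. That length is a multiple of $1/k$, and hence
$$\varepsilon\ge\|k\tau\|/k\ge(2k)^{-\mu-1}. \tag{3}$$

Consider an audit with correctly working counters that stops Step 3 at the value $a$. Suppose the audited claim has deficit greater than $\langle a\tau\rangle$. Then $\Delta<a\tau-\langle a\tau\rangle=\lfloor a\tau\rfloor$. Since $b$ is an integer, (2) gives
$$b\le\lfloor a\tau\rfloor<a\tau. \tag{4}$$
In particular, a short audit of a claim with deficit above $\varepsilon_0$ reaches fail. Thus $\varepsilon\le\varepsilon_0$.

Now let the plant play until it meets a claim with deficit above $\varepsilon/2$, and start a long audit of it. The plant audits no later claim. We show that it can still force fail.

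*The plant's choices.* Put
$$B=\lfloor\varepsilon^{-1/\nu}\rfloor\ge2^{\mu+4},\qquad \eta=(2B)^{-\mu}.$$
The plant chooses this $B$. It takes for $g_1$ the largest element of $D_k$ not exceeding $\eta/2$, and sets $g_2=1-g_1$.

We have $\varepsilon\le B^{-\nu}\le B^{-\mu-2}$. By (3), we also have $1/k\le2\varepsilon^{1/(\mu+1)}\le2B^{-\mu-2}$. Consequently,
$$(2B+2)\varepsilon+1/k\le(2B+4)B^{-\mu-2}\le4B^{-\mu-1}<\eta/2. \tag{5}$$

*The small counters work correctly.* We argue by induction along the audit. Suppose all earlier zero tests were answered correctly. Every forward or backward operation has length in $[\tau-\varepsilon,\tau)$. By the refresh rule, a small counter of value $c\in\{0,\dots,B\}$ is stored as a number $x$ with
$$\|x-c\tau\|\le(2B+1)\varepsilon. \tag{6}$$

An execution of $\mathrm{leq}(x',y')$ has $z+w-y'<\tau$ and $z+w-x'\ge\tau-\varepsilon$. It therefore implies $x'<y'+\varepsilon$. This has two consequences.

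- Executing $\mathrm{near}(x)$ implies $\|x\|\le\eta/2+\varepsilon$. If $c\ge1$, then (1), (6) and (5) give $\|x\|\ge\eta-(2B+1)\varepsilon>\eta/2+\varepsilon$. So $c=0$.
- Executing $\mathrm{far}(x)$ implies $\|x\|\ge\eta/2-1/k-\varepsilon$, which exceeds $(2B+1)\varepsilon$ by (5). So $c\ne0$, by (6).

Thus the next zero test is also answered correctly. The supervisor cannot escape either, since a counter is positive after an increment.

*The large counters are large enough.* Put $Q=B^{2\nu}$. Since $\varepsilon>(B+1)^{-\nu}\ge2/Q$, Dirichlet's theorem gives an integer $1\le j\le Q$ with
$$\gamma:=\|j\tau\|\le1/Q<\varepsilon/2.$$
If $\langle j\tau\rangle=\gamma$, take $a=j$. Otherwise $\langle j\tau\rangle=1-\gamma$, and we take $a=j\lfloor1/\gamma\rfloor$, for which $\langle a\tau\rangle=1-\gamma\lfloor1/\gamma\rfloor<\gamma$.

In both cases $\langle a\tau\rangle<\varepsilon/2$, and $a\le Q(2Q)^\mu$ by (1). Hence
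$$(a+2)^h\le Q^{(2\mu+2)h}<B^r .$$

The plant stops Step 3 at this value of $a$. No large counter overflows, either before or during the run of $M$. By (4), the plant can force $M$ to reject. The play reaches fail, which is a contradiction. ∎

**Remark 1.** The phenomenon does not come from discretization. Let the variables range over all of $[0,1]$. Take $\rho=\tau$ and $g_1=\eta/2$, and omit (3) and the terms $1/k$. The same proof then shows that the program has value exactly $\theta$. ◇

## V. Optimal Deadline and Its Computation

The next theorem completes the proof of Theorem 1. It needs no Diophantine assumption.

**Theorem 3.** *Let $\mathbf P$ be a plant with $\theta=\theta(\mathbf P)<\infty$. There is a constant $C$, depending on $\mathbf P$, such that:*

*(i) $\lfloor q\theta\rfloor$ can be computed in time $O(q^C)$;*

*(ii) every fraction $p/q>\theta$ satisfies $p/q-\theta\ge2^{-Cq^C}$.*

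We treat all clock rates at once by letting the supervisor decide when the clock ticks.

### A. The Slot Game

A position consists of an activity, a current *slot* $[\alpha,\beta)$ of real time, and, for each timer $j$, the slot $[\alpha_j,\beta_j)$ of its last restart. Initially the supervisor chooses $\beta\in(0,1]$, and all slots equal $[0,\beta)$. Each round has three stages.

1. The supervisor chooses a set $\Gamma$ of events containing $\Sigma_{uc}$. It must contain $tick$, unless it contains a running forcible $\sigma$ with $\beta-\beta_\sigma\ge l_\sigma$.
2. The plant chooses an event in $\Gamma$. It may choose a running $\sigma$ if $\beta-\alpha_\sigma>l_\sigma$. It may choose $tick$ if $\beta-\beta_\sigma<u_\sigma$ for every running $\sigma$.
3. After $\sigma$, the activity is updated and the restarted timers receive the current slot. After $tick$, the supervisor chooses $\beta'\in(\beta,\beta+1]$, and the current slot becomes $[\beta,\beta')$.

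The plant always has a move. If $tick\notin\Gamma$, it can use the forcible event of Stage 1. If an upper bound blocks $tick$, it can use the uncontrollable event with that bound.

The *cost* of a position is $\beta-\alpha_0$ if the task timer runs, and $0$ otherwise. A *$k$-strategy* is a supervisor strategy all of whose slot endpoints are multiples of $1/k$.

**Lemma 2.** *For $N\in\mathbb N$, we have $N(k)\le N$ if and only if some $k$-strategy keeps all costs at most $(N+1)/k$.*

*Proof:* Take $H$ as in Lemma 1, and use slots of length $1/k$. The age of timer $j$ is then
$$k(\beta-\beta_j)=k(\beta-\alpha_j)-1.$$
So the timing conditions of Stages 1 and 2 are exactly the eligibility conditions of $\mathbf G_k$.

Let $\Gamma$ consist of $\Sigma_{uc}$ and the events allowed by $H$, together with $tick$ when it is ineligible. Controllability makes this choice legal. All plays stay in $H$, which gives the cost bound.

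Conversely, take such a $k$-strategy. For a string of $\mathbf G_k$, let $t$ be its number of ticks divided by $k$. Let $t_j$ be the corresponding time of the last restart of timer $j$. We build $H$ inductively, attaching to each of its strings a play with the same activity and with
$$t\in[\alpha,\beta),\qquad t_j\in[\alpha_j,\beta_j).$$

Let $\Gamma$ be the current choice of the strategy. We allow three kinds of extension.

- Every eligible $\sigma\in\Gamma\cap\Sigma_{act}$. This is a legal plant move, since $\beta-\alpha_\sigma>t-t_\sigma\ge l_\sigma$.
- An eligible $tick$ with $t+1/k<\beta$. The play is left unchanged.
- An eligible $tick$ with $t+1/k=\beta$, provided $tick\in\Gamma$. This is legal, since $\beta-\beta_\sigma<\beta-t_\sigma\le u_\sigma$ for every running $\sigma$.

If an eligible $tick$ is refused, then $t=\beta-1/k$, and $\Gamma$ contains a running forcible $\sigma$ with $\beta-\beta_\sigma\ge l_\sigma$. Since $t_\sigma\le\beta_\sigma-1/k$, this event is eligible and allowed. So $H$ is controllable.

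Finally, a running task timer has age $k(t-t_0)\le k(\beta-\alpha_0)-1\le N$. Lemma 1 applies. ∎

*Proof of Proposition 1:* Let $k'\ge k$ and $N(k)<\infty$. The map $x\mapsto\lceil k'x\rceil/k'$ is strictly increasing on the multiples of $1/k$, and it commutes with integer translations. So it preserves every comparison between a difference of endpoints and an integer.

It therefore turns a $k$-strategy into a $k'$-strategy, raising each cost by less than $1/k'$. By Lemma 2,
$$N(k')/k'<(N(k)+1)/k.$$
Thus $\limsup_k N(k)/k\le\inf_k(N(k)+1)/k\le\liminf_k N(k)/k$. If every $N(k)$ is infinite, the statement is immediate. ∎

It follows that the largest cost of any $k$-strategy is at least $\theta(\mathbf P)$. For a positive largest cost, this is Lemma 2 with Proposition 1. For cost $0$, apply Lemma 2 at all multiples of $k$.

### B. Reduction to a Finite Game

Fix an integer $T\ge1$. Let $c$ be the maximum of $T$ and all finite time bounds. The *registers* of a position hold the fractional parts of its slot endpoints and the constants $0$ and $1$. There are $d=2|\Sigma_{act}|+6$ registers. Before the first move, all endpoints are taken to be $0$.

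The *type* of a position records:

- the activity, the stage, and any pending choice of $\Gamma$ or of an event;
- the order of the register values, including ties;
- the number $\min(\lfloor\beta\rfloor-\lfloor s\rfloor,c+1)$ for each endpoint $s$.

The type determines the legal event choices and whether the cost is below $T$.

A new endpoint $\beta'$ is determined by its fractional part $f$, and its integer part exceeds that of $\beta$ exactly when $f\le\langle\beta\rangle$. So the next type depends only on which register value $f$ equals, or which gap between consecutive values contains it.

The types thus form a finite game graph. Each of its edges can be realized from every position of its source type. An edge also determines the order between all old and new register values.

A *thread* along a path chooses one register at each position, so that the values are nondecreasing (*rising*) or nonincreasing (*falling*). An infinite path is *steady* if every thread changes value only finitely often. In the finite game $F(\mathbf P,T)$, the supervisor must keep all costs below $T$ and make the path steady.

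A nondeterministic Büchi automaton with $O(d)$ states recognizes the losing paths, by guessing a bad position or a bad thread. Büchi automata can be converted to deterministic parity automata. Parity games have positional winning strategies and, for a fixed number of priorities, are solvable in polynomial time [17].

So $F(\mathbf P,T)$ is equivalent to a parity game with
$$R=O\big((c+2)^d\big) \tag{7}$$
vertices. The implied constant and the number of priorities depend only on the activity graph.

**Proposition 3.** *The supervisor wins $F(\mathbf P,T)$ if and only if $\theta(\mathbf P)<T$. In that case $\theta(\mathbf P)\le T-2^{-2dR}$.*

*Proof:* Suppose $\theta(\mathbf P)<T$. By Proposition 1 and Lemma 2, some $k$-strategy keeps all costs below $T$. Its registers take finitely many values, so its paths are steady. Simulating it wins $F(\mathbf P,T)$.

Conversely, take a positional winning strategy in the parity game. Along a path consistent with it, a thread changes value at most $dR$ times. Otherwise two changes would start from the same vertex and register, and repeating the segment between them would give a consistent path that is not steady.

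Realize this strategy in the slot game as follows. Whenever it selects a gap $(y,z)$, choose a dyadic rational $f\in(y,z)$ with least denominator. We bound these denominators.

For a dyadic $x\in[0,1)$, let $\lambda(x)$ be the number of ones in its terminating binary expansion. Write $f=i/2^m$ with $i$ odd. By minimality, $f-2^{-m}\le y<f$. So the first $m$ binary digits of $y$ are those of $f-2^{-m}$. This and the symmetric argument give
$$\lambda(f)\le\lambda(y)+1,\qquad \lambda(1-f)\le\lambda(1-z)+1. \tag{8}$$

Induction along a play now shows the following. A register with value $x<1$ ends a rising thread with at least $\lambda(x)$ changes. A register with value $x>0$ ends a falling thread with at least $\lambda(1-x)$ changes. Indeed, a value already present inherits its threads. A new value $f$ extends the rising thread of $y$ and the falling thread of $z$ by one change each, which suffices by (8).

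Since $\lambda(f)+\lambda(1-f)=m+1$, we get $m<2dR$. We have therefore built a $2^{2dR}$-strategy whose costs are below $T$. Its costs are at most $T-2^{-2dR}$, and hence so is $\theta(\mathbf P)$. ∎

Let $q\mathbf P$ be the plant obtained by multiplying all time bounds by $q$. Then $\theta(q\mathbf P)=q\,\theta(\mathbf P)$.

**Algorithm 2: Computing $\lfloor q\,\theta(\mathbf P)\rfloor$**

**Input:** A plant $\mathbf P$ with finite optimal deadline, and an integer $q\ge1$.

**Step 1.** Set $p:=1$.

**Step 2.** Solve $F(q\mathbf P,p)$.

**Step 3.** If the supervisor wins, output $p-1$. Otherwise increase $p$ by one and return to Step 2.

*Proof of Theorem 3:* By Proposition 3, Algorithm 2 stops at $p=\lfloor q\theta\rfloor+1$. For a fixed plant it solves $O(q)$ parity games. By (7), each has $O(q^d)$ vertices, and the number of priorities is fixed. This proves (i).

For that same $p$, Proposition 3 gives $p-q\theta\ge2^{-O(q^d)}$. It is the least numerator with $p/q>\theta$, so (ii) follows. ∎

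### C. Consequences

The first consequence shows that Theorem 1 needs a restriction on $\theta$.

**Corollary 1.** *Some positive, polynomially approximable number is not the optimal deadline of any plant.*

*Proof:* Let $q_1=4$, $q_{j+1}=2^{2^{q_j}}$, and $\theta=1-\sum_{j\ge1}1/q_j$. Keeping the terms with $q_j\le2q$ approximates $\theta$ within $1/q$ in polynomial time.

Keeping the first $j$ terms gives a fraction with denominator $q_j$ that exceeds $\theta$ by less than $2/q_{j+1}$. For large $j$, this violates Theorem 3(ii), whatever the constant $C$. ∎

The second shows that approximation by Algorithm 2 cannot be strengthened to exact comparison.

**Corollary 2.** *It is undecidable whether two given plants have the same optimal deadline. This holds even when one plant is fixed and both deadlines are known to lie in $(1,2)$.*

*Proof:* For a Turing machine $Z$, let $\theta_Z$ be the continued fraction $[1;c_1,c_2,\dots]$. Here $c_j=2$ if $Z$ halts on empty input at exactly step $j$, and $c_j=1$ otherwise.

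The first $O(\log q)$ terms determine $\theta_Z$ within $1/q$. So an approximation algorithm and a polynomial time bound can be computed from $Z$. All partial quotients are at most $2$, and the standard estimates for convergents [19] give $\|j\theta_Z\|\ge1/(4j)$. Thus (1) holds with $\mu=2$.

With these data the construction of Section IV is effective, including the search for $a^*$ and the table of the short audit. It yields a plant with optimal deadline $\theta_Z$. This deadline equals $(1+\sqrt5)/2$ exactly when $Z$ never halts. Compare it with a fixed plant whose optimal deadline is $(1+\sqrt5)/2$. ∎

## VI. Conclusion and Future Work

Among the positive non-Liouville numbers, the optimal deadlines of fully observed one-task TDES are exactly the polynomially approximable ones. A finite plant with integer time bounds can therefore have a transcendental optimal deadline. Every finite optimal deadline can be computed to any precision, although equality between two of them is undecidable.

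Two questions remain open here. We have not determined which Liouville numbers, if any, are optimal deadlines; Theorem 3 gives only necessary conditions. Our plants also use many timers, and we do not know how few suffice for an irrational optimal deadline.
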